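# How Much Nonlinearity Can Masked Decoding Tolerate? A Sine Law for Gaussian Private and Shared Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear decoder with domain masks can identify which latent factors are private and which are shared. We determine how far this extends to nonlinear decoders. We consider noiseless data generated isometrically from standard Gaussian factors, with $p$ private factors per domain and $s$ shared ones, where $p+s\ge3$. The learner may use any injective masked decoder that fits the data distribution exactly and is $K$-bi-Lipschitz on each domain. We prove that the worst normalized error in the shared factors is, up to universal constants,

$$\sin\min\Big\{(K-K^{-1})\operatorname{arsinh}\sqrt{p/s},\ \frac\pi2\Big\}.$$

The formula is asymptotically exact when $p/s\to\infty$ and when $p,s,K\to\infty$, for any number $L\ge2$ of domains. In particular, as $p/s\to\infty$, a distortion of only $1+\pi/(2\log(p/s))$ is the threshold for losing the shared factors entirely. The private factors have error $O(K-1)$ in every dimension.

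## 1. Introduction

Related datasets often have a few factors in common and many factors of their own. Consider recordings of a violin and of a flute. Pitch and loudness vary in both, while the details of bowing or breathing vary in only one. A model that separates these two kinds of factors could take a violin note and play the same note on the flute.

Anonymous (n.d.) proposed to learn this separation with a sparse encoder and a masked decoder, which sees only the shared code and the private code of the current domain. Their Proposition 2.1 states that, for two domains and a linear decoder, the factors are identified up to mixing within each block, under orthogonality and kernel conditions. Their experiments use neural decoders, and they leave the nonlinear theory open.

Some restriction on the decoder is necessary, since arbitrary smooth decoders are not identifiable (Lopez et al., 2024). One might still expect a nearly isometric decoder to give nearly correct factors. The difficulty is that the masks tie the domains together only where every private code is zero. With $p$ private factors, a typical sample lies at distance $\sqrt p$ from that set. A linear map carries the constraint over any distance, but a nonlinear map can turn a little at each scale along the way.

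In this work, we compute how much it can turn. For Gaussian factors and exact bi-Lipschitz fits, we prove upper and lower bounds on the shared error that match up to constants. The leading constants also match in two asymptotic regimes. The lower bounds come from explicit decoders with zero reconstruction loss, the true sparsity pattern and exactly independent codes. When $p/s$ is large, one of them exchanges private and shared factors on most of the data while changing distances by a vanishing fraction.

## 2. Method

There are $L\ge2$ domains. The latent vector is $z=(a_1,\dots,a_L,c)$, with private blocks $a_k\in\mathbb R^p$ and a shared block $c\in\mathbb R^s$, where $p,s\ge1$. The mask of domain $k$ keeps the subspace $V_k$ with coordinates $(a_k,c)$. Any two of these subspaces meet in the shared subspace $S$. Let $\mu_k$ be the standard Gaussian measure on $V_k$.

An observation from domain $k$ is $X=Wz$ with $z\sim\mu_k$, where $W$ has orthonormal columns. Any injective linear $W$ has this form for a suitable inner product on the observations.

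A *decoder* is an injective map $\hat g$ from $\bigcup_kV_k$ to the observation space. It has *distortion at most $K$* if

$$K^{-1}|z-z'|\le|\hat g(z)-\hat g(z')|\le K|z-z'|\qquad\text{for all }k\text{ and }z,z'\in V_k. \tag{1}$$

It is an *exact fit* if $\hat g(z)$ and $Wz$ have the same law for $z\sim\mu_k$, for every $k$.

Comparing supports shows that such a fit satisfies $\hat g(V_k)=WV_k$. The learned code $(\hat a_k,\hat c)=\hat g^{-1}(X)$ is therefore $h(z)$, where $h=\hat g^{-1}\circ W$. The map $h$ is a bijection of $\bigcup_k V_k$ that restricts to a $K$-bi-Lipschitz, $\mu_k$-preserving bijection of each $V_k$. We call such maps *$K$-admissible*. They satisfy $h(S)=S$, and their inverses are also $K$-admissible. Conversely, every $K$-admissible $h$ gives the exact fit $W\circ h^{-1}$.

The learned codes reconstruct the data perfectly and have the same law as the true ones. No sparsity or independence penalty on the codes can therefore prefer one exact fit to another.

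**Identifiability** Write $\|\cdot\|$ for the root mean square norm of a random vector, with a subscript for the domain when needed. We measure the failure of identification up to mixing within blocks by

$$E_{\rm sh}(h)=\inf_\phi\max_k\frac{\|\hat c-\phi(c)\|_k}{\sqrt s},\qquad E_{\rm pr}(h)=\max_k\inf_\psi\frac{\|\hat a_k-\psi(a_k)\|_k}{\sqrt p}, \tag{2}$$

where $\phi$ and $\psi$ range over measurable maps. As in the linear result, one map $\phi$ must serve all domains. Both errors lie in $[0,1]$, and $E_{\rm sh}=1$ means that no $\phi$ improves on the constant zero. Let $E^*_{\rm sh}$ be the supremum of $E_{\rm sh}(h)$ over $K$-admissible $h$, and put

$$\tau=(K-K^{-1})\operatorname{arsinh}\sqrt{p/s},\qquad\bar\tau=\min\{\tau,\pi/2\}. \tag{3}$$

**Proposition 2.1.** *There is a universal constant $C$ such that the following hold in the model above, for all $L\ge2$, $K>1$ and $p+s\ge3$.*

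*(a) $C^{-1}\sin\bar\tau\le E^*_{\rm sh}\le C\sin\bar\tau$.*

*(b) $E^*_{\rm sh}/\sin\bar\tau\to1$ along every sequence of parameters with $p/s\to\infty$, and along every sequence with $\min\{p,s,K\}\to\infty$.*

*(c) $E_{\rm pr}(h)\le C(K-1)$ for every $K$-admissible $h$.*

How much of the linear guarantee survives? By (a), the worst shared error tends to zero if and only if $\tau\to0$, however many domains are observed. By (b), for fixed $t>0$ we have $E^*_{\rm sh}\to\sin\min\{t,\pi/2\}$ in both of the following regimes.

| Regime | Distortion |
|---|---|
| $p/s\to\infty$ | $K=1+t/\log(p/s)$ |
| $p\to\infty$ and $s/p\to\infty$ | $K=t\sqrt{s/p}$ |

Thus a small shared block tolerates almost no distortion, while a dominant shared block tolerates a large one. In both regimes, complete failure begins at $t=\pi/2$. Part (c) shows that the logarithmic loss affects only the shared factors.

The upper bounds also apply to nonlinear data. If the true decoder has distortion at most $K_0$, then $h$ is $KK_0$-admissible. Nor can the lower bounds be avoided by preferring the linear fit, because the nonlinear decoder generates the same data and could equally be the truth.

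**Related Work** Radius-dependent rotations are a classical obstruction in nonlinear ICA (Hyvärinen & Pajunen, 1999). The closest work is that of Lopez et al. (2024). They identify Gaussian private and shared blocks for piecewise affine decoders. They also give a smooth counterexample, which rotates two shared coordinates through an angle equal to a private coordinate and has unbounded distortion. The turn in Section 3 adapts their idea with a different angle profile. Moran & Krishnan (2026) obtain nonlinear identification from anchor features.

Buchholz & Schölkopf (2024) and Nelson et al. (2026) show that nearly isometric decoders approximately determine the whole latent vector up to a rigid motion. Their bounds depend on the dimension or the size of the latent support, and they do not separate private from shared coordinates.

In geometry, Matoušková (2002) and Kalton (2003) showed that the worst uniform distance from a $(1+\epsilon)$-bi-Lipschitz map of the $n$-dimensional unit ball to an isometry is governed by $\epsilon\log n$. Our logarithm also comes from accumulation over scales. However, their error on a ball of radius $\sqrt{p+s}$ is too large to control a small shared block. The study of rotation under small strain goes back to John (1961), and the sharp planar rate is $K-K^{-1}$ (Gutlyanskiĭ & Martio, 2001; Astala et al., 2015). We need only its first-order form in arbitrary dimension, which we prove as Lemma A.3.

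## 3. Examples

Both examples use the same map. Split a Euclidean space into orthogonal coordinates $(x,y)$, and let $J$ be an orthogonal map of the $y$-space with $J^2=-I$. Define

$$\mathcal T(x,y)=(x,e^{\theta J}y),\qquad\theta=\min\Big\{\frac\pi2,\ (K-K^{-1})\operatorname{arsinh}\frac{|x|}{|y|}\Big\}, \tag{4}$$

with $\mathcal T(x,0)=(x,0)$. Lemma A.1 shows that $\mathcal T$ is $K$-bi-Lipschitz and preserves the Gaussian measure. It fixes every point with $x=0$. In each example the maps on the different $V_k$ fix $S$, so together they form a $K$-admissible map.

**Latent Exchange** Let $p>s$. In each domain, write $a_k=(b,a')$ with $b\in\mathbb R^s$. Take $x=a'$, $y=(b,c)$ and $J(b,c)=(-c,b)$. We call this map the *exchange*. It gives

$$\hat c=c\cos\theta+b\sin\theta. \tag{5}$$

Wherever $\theta=\pi/2$, the learned shared code consists exactly of private factors. Put $\rho_*=\sinh\big(\pi/(2(K-K^{-1}))\big)$. Markov's inequality gives

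$$\Pr(\theta<\pi/2)\le\mathbb E\,e^{(|y|^2-|x|^2/\rho_*^2)/4}=2^s\Big(1+\frac1{2\rho_*^2}\Big)^{-(p-s)/2}.$$

For $K=2$, $p=100$ and $s=2$, this is below $5\times10^{-6}$. Almost everywhere on the remaining data, the decoder has exactly orthonormal Jacobian columns.

The exchange can also be applied in domain 1 alone and extended by the identity on the other private blocks. It is then $K$-bi-Lipschitz on the entire latent space, and our lower bound still applies. Hence the first limit in Proposition 2.1(b) is unchanged if (1) is required globally.

**Counterfactual Generation** Let $s\ge2$. Take $x=a_k$, let $y$ be the first $2\lfloor s/2\rfloor$ coordinates of $c$, and leave any remaining coordinate fixed. Use a fixed $J$ in domain 1 and $-J$ in the other domains. We call this map the *turn*.

The turn damages mask switching. Encode a sample from domain $k$, keep $\hat c$, draw a private code for domain $l$ from the prior, and decode with mask $l$. Let $c'$ be the true shared factor of the output. Define

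$$E_{\rm sw}(h)=\max_{k\ne l}\|c'-c\|/\sqrt s\in[0,2],$$

and let $E^*_{\rm sw}$ be its supremum over $K$-admissible maps.

**Proposition 3.1.** *In the setting of Proposition 2.1, $E^*_{\rm sh}\le E^*_{\rm sw}\le2E^*_{\rm sh}$. If $s$ is even, then $E^*_{\rm sw}/(2\sin\bar\tau)\to1$ in both limits of Proposition 2.1(b).*

The value $2$ corresponds to $c'=-c$. For even $s$ and $\tau\ge\pi/2$, switching the mask can thus asymptotically reverse the factor it was meant to preserve.

**Conclusion** For Gaussian factors, the quantity $\tau$ determines how much distortion masked decoding can tolerate. Our results concern the worst exact fit to a noiseless population, and they do not say which fit a training algorithm finds. The exact constant outside the two limits of Proposition 2.1(b) remains open.

## References

Anonymous. Learning switchable representation with masked decoding and sparse encoding. Manuscript submitted to ICML, n.d.

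Astala, K., Iwaniec, T., Prause, I., and Saksman, E. Bilipschitz and quasiconformal rotation, stretching and multifractal spectra. *Publications Mathématiques de l'IHÉS*, 121, 2015.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Buchholz, S. and Schölkopf, B. Robustness of nonlinear representation learning. In *International Conference on Machine Learning*, 2024.

Gutlyanskiĭ, V. and Martio, O. Rotation estimates and spirals. *Conformal Geometry and Dynamics*, 5, 2001.

Hyvärinen, A. and Pajunen, P. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

John, F. Rotation and strain. *Communications on Pure and Applied Mathematics*, 14, 1961.

Kalton, N. J. A remark on quasi-isometries. *Proceedings of the American Mathematical Society*, 131, 2003.

Kirszbraun, M. D. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22, 1934.

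Lopez, R., Huetter, J.-C., Hajiramezanali, E., Pritchard, J. K., and Regev, A. Toward the identifiability of comparative deep generative models. In *Causal Learning and Reasoning*, 2024.

Matoušková, E. Almost isometries of balls. *Journal of Functional Analysis*, 190, 2002.

Moran, G. E. and Krishnan, A. Nonlinear multi-study sparse factor analysis. arXiv:2601.18128, 2026.

Nelson, W., Fumero, M., Karaletsos, T., and Locatello, F. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.

# A. Proof of Proposition 2.1

Throughout, $C$ and the constants in $O(\cdot)$ are universal and may change between lines. Put

$$n=p+s,\quad\epsilon=K-1,\quad\gamma=K-K^{-1},\quad\kappa=\sqrt{p/s},\quad\Lambda=\operatorname{arsinh}\kappa.$$

Then $\tau=\gamma\Lambda$, $\epsilon\le\gamma$ and $2\epsilon\le(1+\epsilon)\gamma$. The function $\sigma(t)=\sin\min\{t,\pi/2\}$ is concave and nondecreasing on $[0,\infty)$, with $\sigma(0)=0$. Hence

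$$\sigma(\alpha\tau)\ge\alpha\sin\bar\tau\quad(0\le\alpha\le1),\qquad\sigma(\alpha\tau)\le\alpha\sin\bar\tau\quad(\alpha\ge1). \tag{6}$$

## A.1. Lower bounds

**Lemma A.1.** *The map $\mathcal T$ in (4) is a $K$-bi-Lipschitz bijection that preserves the standard Gaussian measure.*

*Proof.* On each set where $|x|$ and $|y|$ are constant, $\mathcal T$ is a fixed rotation. It therefore preserves the measure, and its inverse is (4) with $-J$. Almost everywhere,

$$\nabla\mathcal T=\operatorname{diag}(I,e^{\theta J})\,(I+\xi\,\nabla\theta^\top),\qquad\xi=(0,Jy).$$

The vector $\nabla\theta$ is a combination of $(x,0)$ and $(0,y)$, so it is orthogonal to $\xi$. Differentiation gives $|\nabla\operatorname{arsinh}(|x|/|y|)|=1/|y|$, so $|\xi||\nabla\theta|\le\gamma$. The second factor is thus a shear of size at most $\gamma$, with norm at most $\gamma/2+\sqrt{1+\gamma^2/4}=K$.

The map is continuous, and it is locally Lipschitz off $\{y=0\}$. That set has codimension at least two, so almost every segment avoids it. Hence $\mathcal T$ is $K$-Lipschitz. The same argument applies to its inverse. □

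Let $\rho=|x|/|y|$ and $Y=\min\{1,\Lambda^{-1}\operatorname{arsinh}\rho\}$. By (6), $\sin\theta\ge Y\sin\bar\tau$.

For the exchange, the reflection $b\mapsto-b$ preserves $\theta$ and the measure. So $b\sin\theta$ is orthogonal in $L^2$ to $c\cos\theta-\phi(c)$ for every square-integrable $\phi$. By (5), $\|\hat c-\phi(c)\|\ge\|b\sin\theta\|$.

For the turn, couple domains 1 and 2 by using the same private and shared values. The two learned shared codes differ by $2\sin\theta\,Jy$. By the triangle inequality, one of them is at $L^2$ distance at least $\|y\sin\theta\|$ from $\phi(c)$.

Put $Q=|b|^2/s$ for the exchange and $Q=|y|^2/s$ for the turn. In both cases,

$$(E^*_{\rm sh})^2\ge\mathbb E[Y^2Q]\sin^2\bar\tau,\qquad\mathbb EQ\ge2/3,\qquad\mathbb EQ^2\le3. \tag{7}$$

The variables $\log(\chi_j^2/j)$, $j\ge1$, form a tight family. Hence $\log(\rho/\kappa)$ is tight, uniformly in the parameters, for the turn and for the exchange with $p\ge2s$. These cases cover all $p+s\ge3$.

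Concavity of $\operatorname{arsinh}$ gives $Y\ge\min\{1,\rho/\kappa\}$. Thus $Y\ge1/C$ outside an event of probability at most $1/27$. By Cauchy–Schwarz, that event contributes at most $1/3$ to $\mathbb EQ$. Now (7) gives the lower bound in (a).

If $p/s\to\infty$, then $\Lambda\to\infty$, and $|\operatorname{arsinh}\rho-\Lambda|\le|\log(\rho/\kappa)|$. So $Y\to1$ in probability for both maps, and the exchange has $\mathbb EQ=1$. If $p,s\to\infty$, the turn has $\rho/\kappa\to1$ in probability and $\mathbb EQ\to1$. Since $\mathbb EQ^2\le3$, in either case $\mathbb E[Y^2Q]\to1$. This proves the lower bounds in (b).

## A.2. Three estimates

Call $f:\mathbb R^n\to\mathbb R^n$ an *$\epsilon$-map* if it is a $(1+\epsilon)$-bi-Lipschitz bijection with $f(0)=0$, where $0<\epsilon\le1$. This class contains $f^{-1}$, the rescalings $f(r\,\cdot)/r$, and the recenterings

$$f_x(u)=f(x+u)-f(x).$$

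Estimates of the following kind are standard for near-isometries.

**Lemma A.2.** *For an $\epsilon$-map $f$, vectors $u,v$, and scalars $|\alpha|,|\beta|\le2$ and $t>0$,*

$$|\langle f(u),f(v)\rangle-\langle u,v\rangle|\le C\epsilon(|u|^2+|v|^2), \tag{8}$$

$$|f(\alpha u+\beta v)-\alpha f(u)-\beta f(v)|\le C\epsilon(|u|+|v|), \tag{9}$$

$$|f(tv)/t-f(v)|\le C\epsilon|v|(1+|\log t|). \tag{10}$$

*Proof.* Inequality (8) follows from $2\langle f(u),f(v)\rangle=|f(u)|^2+|f(v)|^2-|f(u)-f(v)|^2$.

For (9), let $D$ be the vector on the left, assume $D\ne0$, and put $r=|u|+|v|$. By surjectivity there is $w$ with $f(w)=rD/|D|$, and $|w|\le2r$. Three applications of (8) give $r|D|=\langle D,f(w)\rangle\le C\epsilon r^2$.

Finally, (9) shows that $f(tv)/t$ changes by at most $C\epsilon|v|$ when $t$ changes by a factor of at most two. Summing gives (10). □

**Lemma A.3.** *There is a universal $\epsilon_0>0$ such that every $\epsilon$-map with $\epsilon\le\epsilon_0$ satisfies, for $v\ne0$ and $t\ge1$,*

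$$\angle(f(v),f(tv))\le2\epsilon(1+C\epsilon^{1/3})\log t+C\epsilon.$$

*Proof.* Put $\delta=\epsilon^{1/3}$, and denote the angle by $\alpha$. It suffices to prove

$$\alpha\le2\epsilon\log t+C\epsilon\qquad\text{when }|v|=1\text{ and }\log t\le1/\delta. \tag{11}$$

Indeed, a general interval $[0,\log t]$ splits into at most $1+\delta\log t$ such pieces. We rescale on each piece and add the angles.

*Reduction to a plane.* Let $e_1=f(v)/|f(v)|$. Choose a unit vector $e_2\perp e_1$ such that $f(tv)$ has direction $e_1\cos\alpha+e_2\sin\alpha$. By (10), $\alpha\le C\delta^2$.

By (8), the vector $f^{-1}(e_2)$ has length $1+O(\epsilon)$ and inner product $O(\epsilon)$ with $v$. So there is a unit vector $w\perp v$ with $|f(w)-e_2|\le C\epsilon$. Identify the span of $v,w$ with $\mathbb C$ by $v=1$ and $w=i$. Let $A$ be the linear isometry on this plane with $Av=e_1$ and $Aw=e_2$.

By (9), $|f(\zeta)-A\zeta|\le C\epsilon$ for $|\zeta|=1$. By (10),

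$$|f(\zeta)-A\zeta|\le C\delta^2|\zeta|\qquad(\delta\le|\zeta|\le2t). \tag{12}$$

*Two families of chords.* For $1\le|z|\le t$, put $\zeta=\delta(1\pm i)z$ and $D=f(z+\zeta)-f(z)$. By (9) and (12), $|D-A\zeta|\le C\delta^2|\zeta|$. We also have

$$2\langle D,A\zeta\rangle=|D|^2+|\zeta|^2-|D-A\zeta|^2,\qquad(1+\epsilon)^{-1}\le|D|/|\zeta|\le1+\epsilon.$$

Writing $u(z)=A^\top f(z)\in\mathbb C$ and using $\delta^4=\epsilon\delta$, we obtain

$$\Big|\operatorname{Re}\frac{u(z+\zeta)-u(z)}{\zeta}-1\Big|\le\epsilon(1+C\delta). \tag{13}$$

Let $m(r)$ be the mean of $u(z)/z$ over the circle $|z|=r$. Put $q=|1+\delta(1\pm i)|\ge1+\delta$ and $\Delta=m(qr)-m(r)$. The mean over that circle of the real part in (13) is

$$\operatorname{Re}\Big(m(qr)+\frac{\Delta}{\delta(1\pm i)}\Big)=\operatorname{Re}m(qr)+\frac{\operatorname{Re}\Delta\pm\operatorname{Im}\Delta}{2\delta}.$$

Subtracting the two versions gives $|\operatorname{Im}\Delta|\le2\delta\epsilon(1+C\delta)$, and hence $|\operatorname{Im}\Delta|\le2\epsilon(1+C\delta)\log q$.

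Let $r_*$ be the largest integer power of $q$ not exceeding $t$. We sum over the powers below $r_*$. Since $m(1)=1+O(\epsilon)$ and $\delta\log t\le1$,

$$|\operatorname{Im}m(r_*)|\le2\epsilon\log t+C\epsilon. \tag{14}$$

*From the mean to the angle.* Put $d_1=f(r_*v)/r_*$ and $d_2=f(r_*w)/r_*$. By (9), $f(r_*e^{i\omega})/r_*=d_1\cos\omega+d_2\sin\omega+O(\epsilon)$. Therefore

$$\operatorname{Im}m(r_*)=\tfrac12\big(\langle d_1,e_2\rangle-\langle d_2,e_1\rangle\big)+O(\epsilon).$$

By (8) and (12),

$$\langle d_1,e_2\rangle+\langle d_2,e_1\rangle=\langle d_1,d_2\rangle-\langle d_1-e_1,d_2-e_2\rangle=O(\epsilon).$$

Thus $\operatorname{Im}m(r_*)=\langle d_1,e_2\rangle+O(\epsilon)$. By (10), $d_1=f(tv)/t+O(\epsilon)$, so $\langle d_1,e_2\rangle=\sin\alpha+O(\epsilon)$. This equals $\alpha+O(\epsilon)$ because $\alpha\le C\delta^2$. Now (14) gives (11). □

The next lemma uses two classical facts. A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant (Kirszbraun, 1934). A real $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$, by the Gaussian Poincaré inequality (Boucheron et al., 2013).

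**Lemma A.4.** *Let $F:\mathbb R^d\to\mathbb R^j$ and $B:\mathbb R^d\to\mathbb R$ be continuous, with $\inf B>0$. Suppose that $\ell>0$ and*

$$|F(x)-F(y)|\le\ell|x-y|+B(x)+B(y)\qquad\text{for all }x,y.$$

*Let $Z$ be standard Gaussian, and suppose that $\beta=\|B(Z)\|/\sqrt j$ is finite. Then*

$$\|F(Z)-\mathbb EF(Z)\|/\sqrt j\le\ell+7\sqrt{\ell\beta}+6\beta.$$

*Proof.* Put $\eta=\sqrt{\ell\beta}$, and attach to each $x$ the open ball about $x$ of radius $B(x)/\eta$. Go through the sets $\{2^i\le B<2^{i+1}\}$ in increasing order of $i$. From each set, choose a maximal family of points whose balls are disjoint from one another and from all balls chosen earlier. Let $N$ be the set of chosen points.

Distinct $x,y\in N$ satisfy $B(x)+B(y)\le\eta|x-y|$. So $F|_N$ is $(\ell+\eta)$-Lipschitz and has an extension $G$ with the same constant.

By maximality, every $x$ has some $y\in N$ with $B(y)\le2B(x)$ and $|x-y|\le3B(x)/\eta$. Hence

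$$|F(x)-G(x)|\le(2\ell+\eta)|x-y|+3B(x)\le6(1+\ell/\eta)B(x).$$

Each coordinate of $G(Z)$ has variance at most $(\ell+\eta)^2$. The triangle inequality gives the bound $\ell+\eta+6(1+\ell/\eta)\beta$, as claimed. □

## A.3. Upper bounds

Fix a $K$-admissible $h$ and a domain $k$. Identify $V_k$ with $\mathbb R^n$, with coordinates $(a,c)$, and let $\Pi$ be the orthogonal projection onto $S$. Each predictor of $\hat c$ below is built from $h|_S$ alone, so it is the same for all domains.

**The case $p\ge s$.** We prove

$$E_{\rm sh}(h)\le(1+C\Lambda^{-1/3})\sin\bar\tau. \tag{15}$$

Since $E_{\rm sh}\le1$, we may assume $\tau<\pi/2$. Then $\Lambda\ge\operatorname{arsinh}1$ and

$$\epsilon\le\tau/\Lambda\le C\Lambda^{-1}\sin\tau. \tag{16}$$

If $\epsilon>\epsilon_0$, then $\Lambda\le C$ and $\tau\ge1/C$, so (15) holds with a large enough constant. Assume $\epsilon\le\epsilon_0$.

Put $\vartheta=(1+C_1\Lambda^{-1/3})\tau$, where $C_1$ is a large universal constant. If $\vartheta\ge\pi/2$, then (6) gives (15). So assume $\vartheta<\pi/2$.

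Let $f=h-h(0)$, which is an $\epsilon$-map with $f(S)=S$. Define

$$R=2\sqrt n,\qquad T=R/\sqrt s,\qquad\phi(c)=f(Tc)/T\quad(c\in S),$$

$$F(x)=\Pi f(x)-\cos\vartheta\;\phi(\Pi x).$$

We will apply Lemma A.4 to $F$. Fix $x,y\in\mathbb R^n$ and a unit vector $e\in S$. Put

$$r=\max\{|x-y|,\sqrt s\},\qquad R'=\max\{R,2|x|,2|y|\}\ge r.$$

Let $w$ and $v$ be the unit directions of $f_x^{-1}(re)$ and $f^{-1}(Re)$. Note that $v\in S$. We compare them through the chain

$$f_x^{-1}(re),\qquad f_x^{-1}(R'e),\qquad f^{-1}(R'e),\qquad f^{-1}(Re).$$

- The first angle is bounded by Lemma A.3, with $\log(R'/r)\le\log T+\log(R'/R)$ and $\log T\le\Lambda+\log2$.
- The second angle is at most $C\epsilon$. This follows from (9) for $f^{-1}$, since $f_x^{-1}(R'e)=f^{-1}(f(x)+R'e)-x$ and $|f(x)|\le R'$.
- The third angle is at most $C\epsilon(1+\log(R'/R))$, by (10).

Their sum is at most $(1+C\epsilon^{1/3})\tau+C\epsilon+C\epsilon\log(R'/R)$. By (16), for $C_1$ large enough,

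$$\angle(w,v)\le\vartheta+C\epsilon\log(R'/R).$$

A unit vector within angle $\vartheta$ of $v$ is within distance $\sin\vartheta$ of $v\cos\vartheta$. Therefore

$$|w-v\cos\vartheta|\le\sin\vartheta+C\epsilon\log(R'/R). \tag{17}$$

Apply (8) to $f_x$ with the vectors $y-x$ and $f_x^{-1}(re)$, and to $f$ with the vectors $Tc$ and $f^{-1}(Re)$. Dividing by $r$ and by $TR$ respectively gives

$$\langle f(y)-f(x),e\rangle=\langle y-x,w\rangle+O(\epsilon r),$$

$$\langle\phi(c),e\rangle=\langle c,v\rangle+O\big(\epsilon(\sqrt s+|c|^2/\sqrt s)\big).$$

Since $e,v\in S$, these combine to

$$\langle F(y)-F(x),e\rangle=\langle y-x,\,w-v\cos\vartheta\rangle+O\Big(\epsilon\Big(r+\frac{|\Pi x|^2+|\Pi y|^2}{\sqrt s}\Big)\Big). \tag{18}$$

To handle the logarithm in (17), let $M=\max\{|x|,|y|\}$. If $M\le\sqrt n$, then $R'=R$. Otherwise

$$|x-y|\log(R'/R)\le2M\log(M/\sqrt n)\le2(M^2-n)/\sqrt n.$$

Taking the supremum over $e$ in (18), we see that $F$ satisfies the hypothesis of Lemma A.4 with $j=s$ and

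$$\ell=\sin\vartheta+C\epsilon,\qquad B(x)=C\epsilon\Big(\sqrt s+\frac{|\Pi x|^2}{\sqrt s}+\frac{\big||x|^2-n\big|}{\sqrt n}\Big).$$

The Gaussian moments $\mathbb E|\Pi Z|^4\le3s^2$ and $\mathbb E(|Z|^2-n)^2=2n$ give $\beta\le C\epsilon$. Since $\mathbb E\hat c=0$,

$$F(Z)-\mathbb EF(Z)=\hat c-\cos\vartheta\,\big(\phi(c)-\mathbb E\phi(c)\big).$$

Thus $E_{\rm sh}(h)\le\ell+C\sqrt{\ell\epsilon}+C\epsilon$. By (6) and (16), this implies (15).

**The case $p\le s$.** Take $\phi(c)=h(0,c)$. We claim that $|\hat c-\phi(c)|\le C\gamma|a|$.

For $K\ge2$, this follows from the Lipschitz bound and $K\le4\gamma/3$. For $K<2$, the $\epsilon$-map $f(u)=h((0,c)+u)-h(0,c)$ sends $S$ onto $S$. For a unit vector $e\in S$, the vectors $(a,0)$ and $f^{-1}(|a|e)$ are therefore orthogonal. By (8), $|\langle f(a,0),e\rangle|\le C\epsilon|a|$, which proves the claim.

Since $\kappa\le1$, we obtain $E_{\rm sh}(h)\le\min\{1,C\gamma\kappa\}\le C\sin\bar\tau$. Together with (15) and Section A.1, this proves (a) and the first limit in (b).

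**The case of large $K$.** We prove, for all $p,s$ and all $K$ above a universal constant,

$$E_{\rm sh}(h)\le(1+CK^{-1/2})\sin\bar\tau. \tag{19}$$

Again assume $\tau<\pi/2$. Then $\kappa\le C/K$ and $K\kappa\le(1+CK^{-2})\tau$.

For $(a,c)\sim\mu_k$ and $0\le t\le1$, put $H_t=h(ta,c)$. This is a $K\sqrt p$-Lipschitz curve in the Hilbert space of square-integrable random vectors. We show that it stays far from the origin.

For $t>0$, the law of $(ta,c)$ has Kullback–Leibler divergence $\frac p2(t^2-1-\log t^2)\le p\log(1/t)$ from $\mu_k$. The law of $H_t$ has the same divergence, because $h$ is a $\mu_k$-preserving bijection.

Gaussians maximize entropy at a given second moment. So a law on $\mathbb R^n$ with second moment $nu^2$, where $u>0$, has divergence at least

$$\frac n2(u^2-1-\log u^2)\ge\frac n2(u-1)^2.$$

It follows that $\|H_t\|\ge\sqrt n-\sqrt{2p\log(1/t)}$. We use this for $t\ge1/K$, and the Lipschitz bound for $t<1/K$, to get

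$$\|H_t\|\ge\sqrt n-\sqrt{2p\log K}-\sqrt p\ge(1-CK^{-1/2})\sqrt s\qquad(0\le t\le1).$$

The angle between $H_0$ and $H_1$ is at most the length of the curve $H_t/\|H_t\|$. That length is at most

$$\frac{K\sqrt p}{\min_t\|H_t\|}\le\vartheta:=(1+CK^{-1/2})\tau.$$

If $\vartheta\ge\pi/2$, then (6) gives (19). Otherwise put $\Phi(c)=\sqrt s\,H_0/\|H_0\|$, which takes values in $S$. Then

$$\mathbb E\langle\hat c,\Phi\rangle=\mathbb E\langle H_1,\Phi\rangle\ge\sqrt{ns}\cos\vartheta\ge s\cos\vartheta.$$

As $\|\hat c\|^2=\|\Phi\|^2=s$, we obtain $\|\hat c-\Phi\cos\vartheta\|^2\le s\sin^2\vartheta$. By (6), this proves (19) and the second limit in (b).

**The private factors.** Part (c) is trivial for $K\ge2$. For $K<2$, fix $a\ne0$, and let $F(c)\in\mathbb R^p$ be the private part of $h(a,c)$.

Apply (9) to the recentering of $h$ at $(0,c)$, with $u=(a,0)$ and $v=(0,c'-c)$. The image of $v$ lies in $S$, so

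$$|F(c')-F(c)|\le C\epsilon(|c'-c|+|a|).$$

Lemma A.4 with $j=p$ gives $\mathbb E_c|F(c)-\mathbb E_cF(c)|^2\le C\epsilon^2(p+|a|^2)$. Take $\psi(a)=\mathbb E_cF(c)$ and average over $a$. This gives $E_{\rm pr}(h)\le C\epsilon$ and completes the proof of Proposition 2.1. □

# B. Proof of Proposition 3.1

Let $\hat a_1,\dots,\hat a_L,\hat c$ be independent standard Gaussian vectors. Let $c^{(k)}$ be the shared part of $h^{-1}(\hat a_k,\hat c)$, computed in $V_k$. Then

$$E_{\rm sw}(h)=\max_{k\ne l}\|c^{(k)}-c^{(l)}\|/\sqrt s.$$

The triangle inequality through any $\phi(\hat c)$ gives $E_{\rm sw}(h)\le2E_{\rm sh}(h^{-1})$.

For the other direction, take $\phi(\hat c)=\mathbb E[c^{(1)}\mid\hat c]$. The vectors $c^{(k)}$ are conditionally independent given $\hat c$. So for $k\ne1$,

$$\|c^{(k)}-c^{(1)}\|^2=\|c^{(k)}-\phi(\hat c)\|^2+\|c^{(1)}-\phi(\hat c)\|^2.$$

Hence $E_{\rm sw}(h)\ge E_{\rm sh}(h^{-1})$. Admissibility is preserved by inversion, so the first claim follows.

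Now let $s$ be even and let $h$ be the turn. Then $c^{(1)}=e^{-\theta_1J}\hat c$ and $c^{(2)}=e^{\theta_2J}\hat c$, where $\theta_k$ is the angle (4) at $(\hat a_k,\hat c)$. With $Y_k$ defined as in Section A.1,

$$|c^{(1)}-c^{(2)}|=2|\hat c|\sin\frac{\theta_1+\theta_2}2\ge2|\hat c|\min\{Y_1,Y_2\}\sin\bar\tau.$$

Section A.1 shows that $Y_1,Y_2\to1$ in probability in both limits. The variable $|\hat c|^2/s$ has mean one and second moment at most three. Therefore $E^*_{\rm sw}\ge(2-o(1))\sin\bar\tau$. The matching upper bound follows from $E^*_{\rm sw}\le2E^*_{\rm sh}$ and Proposition 2.1(b). □
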